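\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\co}{co}

\begin{document}

\title[A short proof of an interpolation estimate]{A short proof of an estimate\\ of the interpolation error\\ for a function of a matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 65F60; Secondary 30E10, 41A05}

\keywords{function of a matrix, interpolation polynomial, remainder, maximum principle}


\begin{abstract}
Let $p$ be the polynomial of degree less than $n$ that interpolates a function $f$ at complex points $z_1$, \dots, $z_n$, not necessarily distinct, and let $A$ be a square complex matrix. Suppose that $f$ is analytic near the convex hull of these points and the eigenvalues of $A$. A short proof is given of the estimate
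\begin{equation*}
\lVert f(A)-p(A)\rVert\le\frac1{n!}
\max_{\substack{t\in[0,1]\\ \mu\in\co\{z_1,\dots,z_n\}}}
\bigl\lVert\Omega(A)f^{(n)}\bigl((1-t)\mu\mathbf1+tA\bigr)\bigr\rVert
\end{equation*}
due to Kurbatov and Kurbatova; here $\Omega(z)=(z-z_1)\cdots(z-z_n)$ and the norm is arbitrary. The proof needs neither divided differences nor an integral representation of the remainder. It consists of the Leibniz rule and the triangle inequality applied at a point of maximum.
\end{abstract}

\maketitle

\section*{Introduction}

When a function $f$ of a matrix $A$ is computed by means of a polynomial $p$, one needs a bound for $\lVert f(A)-p(A)\rVert$. For the Taylor polynomial, a bound valid in every norm was found by Mathias~\cite{Mathias}, see also~\cite[Theorem 4.8]{Higham}. Kurbatov and Kurbatova~\cite[Theorem 1]{KK} extended it to arbitrary points of interpolation, for $f$ analytic near the convex hull of these points and the spectrum of $A$. In this paper, we give a simpler proof of their estimate (Theorem~\ref{t:main}) under the same assumptions.

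The proofs known to us, the original one and its rational version in~\cite{FKK}, follow one plan. The remainder is expressed through a divided difference with possibly repeated points; the divided difference is written as an $n$-fold integral over a simplex by the Genocchi--Hermite formula~\cite[\S~9]{deBoor} (see~\cite[\S~3.1]{HL} for Banach algebras); the matrix is substituted into the integral; and the factor $1/n!$ appears as the volume of the simplex. The main work is thus done by the two quoted formulas for divided differences.

We use none of these steps. We pass from the quotient $(f-p)/\Omega$ to the derivative $f^{(n)}$ by applying, for $k=1,\dots,n$, the operation
\begin{equation*}
h(z)\mapsto kh(z)+(z-z_k)h'(z).
\end{equation*}
A look at a point of maximum shows that this operation multiplies the maximum of the norm by at least $k$. This yields the factor $n!$.

The argument at a point of maximum is an old device. It is the usual way to check that a differential operator is dissipative in the sense of Lumer and Phillips~\cite{LP}, and in function theory it underlies Jack's lemma~\cite{Jack}. For scalar functions on a disc centered at $z_k$, the inequality for a single operation also follows from a theorem of Hallenbeck and Ruscheweyh~\cite{HR}. We do not rely on these results. Our contribution is the observation that $n$ such steps prove the matrix estimate; the estimate itself and its corollary below are known.

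Section~\ref{s:estimate} contains the proof and a corollary for rational interpolation. In Section~\ref{s:example}, we follow the steps of the proof for a $2\times2$ matrix.

\section{The estimate}\label{s:estimate}

We write $\mathbf1$ for the identity matrix and $\co$ for the convex hull. As usual, for a function $h$ analytic near the spectrum $\sigma(X)$ of a matrix $X$,
\begin{equation*}
h(X)=\frac1{2\pi i}\int_\Gamma h(\lambda)(\lambda\mathbf1-X)^{-1}\,d\lambda,
\end{equation*}
where $\Gamma$ surrounds $\sigma(X)$. We need only the textbook properties of this definition~\cite{Higham}: $h(X)$ is linear and multiplicative in $h$, is continuous in $X$, and obeys the chain rule
\begin{equation}\label{e:chain}
h(X+\varepsilon Y)=h(X)+\varepsilon Yh'(X)+o(\varepsilon),\qquad\varepsilon\to0,
\end{equation}
whenever $XY=YX$. (To get~\eqref{e:chain}, note that the derivative of $(\lambda\mathbf1-X-\varepsilon Y)^{-1}$ at $\varepsilon=0$ is $Y(\lambda\mathbf1-X)^{-2}$, and integrate by parts.)

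\begin{theorem}[{\rm\cite[Theorem 1]{KK}}]\label{t:main}
Suppose that $A$ is a square complex matrix, $z_1,\dots,z_n\in\mathbb C$, and $f$ is analytic on an open set $U$ containing $\co\bigl(\sigma(A)\cup\{z_1,\dots,z_n\}\bigr)$. Denote by $p$ the polynomial of degree less than $n$ that interpolates $f$ at $z_1$, \dots, $z_n$, repeated points being counted with multiplicity, and put $\Omega(z)=(z-z_1)\cdots(z-z_n)$. Then every norm, and even every seminorm, on the space of matrices satisfies
\begin{equation}\label{e:main}
\lVert f(A)-p(A)\rVert\le\frac1{n!}
\max_{\substack{t\in[0,1]\\ \mu\in\co\{z_1,\dots,z_n\}}}
\bigl\lVert\Omega(A)f^{(n)}\bigl((1-t)\mu\mathbf1+tA\bigr)\bigr\rVert.
\end{equation}
\end{theorem}

\begin{proof}
The interpolation conditions mean that $f-p=\Omega g$ with $g$ analytic on $U$. We set
\begin{equation*}
g_k(z)=\bigl[(z-z_1)\cdots(z-z_k)\,g(z)\bigr]^{(k)},\qquad k=0,\dots,n.
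\end{equation*}
Then $g_0=g$ and $g_n=(f-p)^{(n)}=f^{(n)}$. Splitting off the factor $z-z_k$ by the Leibniz rule, we have
\begin{equation}\label{e:Leibniz}
g_k(z)=k\,g_{k-1}(z)+(z-z_k)\,g_{k-1}'(z),\qquad k=1,\dots,n.
\end{equation}

The matrices $(1-t)\mu\mathbf1+tA$ occurring in~\eqref{e:main} have their spectra in $U$ and form the compact convex set $K=\co\{z_1\mathbf1,\dots,z_n\mathbf1,A\}$. We set
\begin{equation*}
M_k=\max_{X\in K}\lVert\Omega(A)g_k(X)\rVert
\end{equation*}
and show that $kM_{k-1}\le M_k$ for $k=1,\dots,n$.

Take $X\in K$ at which the maximum $M_{k-1}$ is attained, and move it towards $z_k\mathbf1$: for $0<\varepsilon<1$, the matrix $X_\varepsilon=X-\varepsilon(X-z_k\mathbf1)$ is still in $K$. By~\eqref{e:chain} and~\eqref{e:Leibniz},
\begin{align*}
g_{k-1}(X_\varepsilon)&=g_{k-1}(X)-\varepsilon(X-z_k\mathbf1)\,g_{k-1}'(X)+o(\varepsilon)\\
&=(1+k\varepsilon)\,g_{k-1}(X)-\varepsilon g_k(X)+o(\varepsilon).
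\end{align*}
After multiplication by $\Omega(A)$, the triangle inequality gives
\begin{equation*}
M_{k-1}\ge\lVert\Omega(A)g_{k-1}(X_\varepsilon)\rVert
\ge(1+k\varepsilon)M_{k-1}-\varepsilon M_k+o(\varepsilon).
\end{equation*}
Cancelling $M_{k-1}$, dividing by $\varepsilon$, and letting $\varepsilon\to0$, we obtain $kM_{k-1}\le M_k$. Since $A\in K$, it follows that
\begin{equation*}
\lVert f(A)-p(A)\rVert=\lVert\Omega(A)g_0(A)\rVert\le M_0\le\frac{M_1}{1!}\le\dots\le\frac{M_n}{n!},
\end{equation*}
which is~\eqref{e:main}.
\end{proof}

\begin{remark}
The norm is not assumed to be submultiplicative. Every seminorm on a finite-dimensional space is continuous, and this is all that is needed to attain the maxima and to handle the term $\Omega(A)\,o(\varepsilon)$.
\end{remark}

\begin{remark}
The link with the earlier proofs is as follows. Relation~\eqref{e:Leibniz} can be viewed as a differential equation for $g_{k-1}$. Solving these $n$ equations one after another, one would arrive at the Genocchi--Hermite integral for $g$. The simplification comes from the fact that the solutions can be estimated without solving the equations.
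\end{remark}

For $z_1=\dots=z_n$, Theorem~\ref{t:main} is the estimate of the Taylor remainder from~\cite{Mathias}. The freedom in the choice of the seminorm also gives the estimates of rational interpolation from~\cite{FKK}.

\begin{corollary}[{\rm\cite[Theorem 11, Corollaries 12--14]{FKK}}]
Let $A$, $z_1$, \dots, $z_n$, $f$, and $\Omega$ be as in Theorem~\ref{t:main}. Let $u$ and $v$ be polynomials such that $\deg u<n$, $v$ has no zeros in $\sigma(A)\cup\{z_1,\dots,z_n\}$, and $r=u/v$ interpolates $f$ at $z_1$, \dots, $z_n$ with multiplicities. Then, for every seminorm,
\begin{multline*}
\lVert f(A)-r(A)\rVert\\
\le\frac1{n!}
\max_{\substack{t\in[0,1]\\ \mu\in\co\{z_1,\dots,z_n\}}}
\bigl\lVert v(A)^{-1}\Omega(A)(vf)^{(n)}\bigl((1-t)\mu\mathbf1+tA\bigr)\bigr\rVert.
\end{multline*}
\end{corollary}

\begin{proof}
Since $vf-u=v(f-r)$, the polynomial $u$ interpolates $vf$. We apply Theorem~\ref{t:main} to the function $vf$ and the seminorm $B\mapsto\lVert v(A)^{-1}B\rVert$.
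\end{proof}

None of the $n$ steps of the proof of Theorem~\ref{t:main} admits a better constant.

\begin{example}
For $f(z)=z^n$, we have $f-p=\Omega$, so $g=1$ and $g_k=k!$. Hence $M_k=k!\,\lVert\Omega(A)\rVert$, and all the inequalities $kM_{k-1}\le M_k$, as well as~\eqref{e:main}, are equalities for every $A$ and all $z_1$, \dots, $z_n$.
\end{example}

\section{Numerical example}\label{s:example}

We illustrate the growth of the numbers $M_k$ in a case that can be computed by hand. Let $f(z)=z^3$, $z_1=0$, and $z_2=1$. Then $p(z)=z$, $\Omega(z)=z(z-1)$, and
\begin{equation*}
g_0(z)=z+1,\qquad g_1(z)=2z+1,\qquad g_2(z)=6z=f''(z).
\end{equation*}
We use the maximum row sum norm and take
\begin{equation*}
A=\begin{pmatrix}2&1\\0&2\end{pmatrix},\qquad\text{so that}\qquad
\Omega(A)=\begin{pmatrix}2&3\\0&2\end{pmatrix}.
\end{equation*}
The entries of any $X\in K$ are nonnegative and do not exceed those of $A$. The entries of $\Omega(A)$ and the coefficients of $g_k$ are also nonnegative. So all three maxima are attained at $X=A$, where the matrices $\Omega(A)g_k(A)$, $k=0,1,2$, are
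\begin{equation*}
\begin{pmatrix}6&11\\0&6\end{pmatrix},\qquad
\begin{pmatrix}10&19\\0&10\end{pmatrix},\qquad
\begin{pmatrix}24&48\\0&24\end{pmatrix}.
\end{equation*}
Thus the chain $M_0\le M_1/1!\le M_2/2!$ reads $17\le29\le36$. Its first term is the true error $\lVert A^3-A\rVert$, and its last term is the bound~\eqref{e:main}.

\end{document}
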